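# Period-two weight morphologies in sparse deep neural networks with bounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained deep networks have been reported to form channels whose width oscillates from layer to layer. We ask whether a training objective that treats all layers alike can force this order. We prove that it can, for ReLU networks with one output, free biases, squared-error loss, an $\ell_1$ penalty and a bound on each weight. Above an explicit penalty strength, every stationary point of even depth that retains a weight alternates between narrow and wide layers. At odd depth no stationary point retains any weight. This holds for every finite data set with distinct inputs and non-constant labels, and the threshold is sharp up to a constant factor. For a small weight bound and sufficient width, there are therefore penalties at which even-depth minimisers fit the data while every stationary network with one more layer is constant. At fixed width, with a weak penalty and explicit conditions on the bound, we also prove that very deep global minimisers have long-range period-two order. Finally, a data-free pruning rule generates the alternation from a wide homogeneous network of even depth.

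## Introduction

Every hidden layer of a fully connected network is built in the same way and updated by the same rule. Any regular pattern that distinguishes these layers after training is therefore a collective effect. Such patterns are of particular interest when they do not depend on the data, because they then constrain everything that the network learns.

De Jong, Meigel and Rulands [1] introduced an order parameter for these patterns. Their channel amplitude measures how strongly the weights of a layer concentrate on a few nodes. Using approximate equations for the nodal connectivities, they argued that the amplitude oscillates with a period of two layers, and they measured a negative correlation between its consecutive increments. This measurement alone does not establish periodic order: independent, identically distributed amplitudes already have increments with correlation $-1/2$ at lag one, and zero at larger lags. It leaves open whether an objective can compel the amplitude to alternate.

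Rigorous work on the internal structure of deep ReLU networks has mostly concerned weight decay and small initialisation. With weight decay, the required width is bounded in terms of the number of samples [2], and very deep networks develop a low-rank bottleneck [3]. The fastest escape from the origin has nearly rank-one deep layers [4]. None of these results distinguishes even from odd layers. In work on pruning, preserving input–output paths [5] was found to produce narrow layers, and equal widths were argued to maximise the number of paths [6].

Here we identify two ingredients that together force alternation: a cost for each connection and a limit on its strength. Both occur in practice. The stationary states of AdamW obey a bound on each weight [7], and joint $\ell_1$ and $\ell_\infty$ constraints are used to train sparse networks [8]. Our main result applies to all stationary points of the resulting objective, and its bounds depend on neither the width nor the number of samples.

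## Results

The mechanism is visible in a network with one input, three hidden layers and one output. Hidden widths $3,3,3$ use 24 weights and contain 27 paths. Hidden widths $6,1,6$ also use 24 weights but contain 36 paths, so equal widths are not optimal. Small weights can only transmit a signal along many paths, and a penalty rewards obtaining these paths cheaply. The dependence of such extremal path counts on parity goes back to Alon [9]. We show that it also governs nonlinear networks with signed weights, including those that are far from optimal. All proofs are in the Supplementary Theory.

### Description of sparse networks with bounded weights

Throughout, the data are finitely many pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with distinct inputs and non-constant labels. We write $\langle\cdot\rangle$ for the sample average and $\sigma$ for the standard deviation of the labels. The *half-range* of a quantity is half the difference between its largest and smallest values on the data. We denote by $R$ the sum of the half-ranges of the input coordinates.

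A network of depth $L\ge3$, with $N$ nodes in each hidden layer, computes

$$h_0=x,\qquad h_l=\rho(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad f=W_Lh_{L-1}+b_L\in\mathbb R,$$

where $\rho(z)=\max(z,0)$. The objective is

$$F=\tfrac12\langle(y-f)^2\rangle+\lambda\sum_{l=1}^L\|W_l\|_1,\qquad\text{subject to } |W_{l,ji}|\le B. \tag{1}$$

Here $\lambda,B>0$, and $\|W\|_1$ is the sum of the absolute values of all entries. Biases are neither penalised nor bounded.

Following [1], the weight fractions of a hidden node and the channel amplitude of its layer are

$$\Omega_{\rm in}(j,l)=\frac{\sum_i|W_{l,ji}|}{\|W_l\|_1},\qquad \Omega_{\rm out}(j,l)=\frac{\sum_i|W_{l+1,ij}|}{\|W_{l+1}\|_1},\qquad a_l=N\sum_j\Omega_{\rm in}(j,l)\,\Omega_{\rm out}(j,l).$$

A channel spread evenly over $k$ nodes has amplitude $N/k$. We write $k_l$ for the number of nodes in hidden layer $l$ that touch a non-zero weight. A network is *empty* if all its weights vanish.

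### Alternating channel amplitudes

We define a threshold $\lambda_*$, a contrast $\chi$ and a width scale $Q$ by

$$\lambda_*=\frac{\sigma^2B}{4}\Big(\frac{4RB}{\sigma}\Big)^{2/(L-1)},\qquad \chi=\Big(\frac{\lambda}{\lambda_*}\Big)^{L-1},\qquad Q=\frac{4R}{\sigma}\Big(\frac{\sigma^2B}{4\lambda}\Big)^{L/2}. \tag{2}$$

The data enter only through $\sigma$ and $R$. Stationarity is understood in the standard nonsmooth sense (Methods).

**Theorem 1.** *Consider any stationary point of (1).*

*(i) If $L$ is even and the network is not empty, its hidden layers satisfy*

$$\begin{aligned} k_l&\le Q, & a_l&\ge N/Q &&\text{for even } l,\\ k_l&\ge\chi Q, & a_l&\le N/(\chi Q) &&\text{for odd } l.\end{aligned}$$

*(ii) If $L$ is odd and $\lambda>\lambda_*$, the network is empty.*

For $\lambda>\lambda_*$, the amplitude of every even layer thus exceeds that of every odd layer by a factor of at least $\chi>1$. This holds in each individual network, at saddle points and poor local minima as well as at global minima.

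### The threshold and the parity of the depth

The next result shows that the alternating states exist and can fit the data. It also shows that both conclusions of Theorem 1 can fail a constant factor below $\lambda_*$. Note that an empty network has $F\ge\sigma^2/2$.

**Theorem 2.** *Fix the data and $L\ge3$. There is a constant $C$ such that, for $B\le1$ and $N\ge CB^{-2}$, the minimum of (1) is attained and the following hold.*

*(i) If $L$ is even, then $\min F\le C\lambda/B$.*

*(ii) For either parity, $\min F\le C\lambda/\lambda_*$.*

*(iii) For the two samples $(x,y)=\pm(1,1)$, sufficiently small $B$ and $\lambda\le3\lambda_*/16$, there is a non-empty stationary point whose hidden layers all have the same width and amplitude.*

To see the size of the effect, set $\lambda=\kappa B$ with $\kappa$ small and fixed, and let $B\to0$ with $N\ge CB^{-2}$. Then $Q$ is constant and $\chi$ grows as $B^{-2}$.

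At even depth, the global minimisers have mean squared error at most $2C\kappa$. They, and all other non-empty stationary points, alternate between a bounded number of nodes and at least a constant times $B^{-2}$ nodes. If one layer is added at the same $\lambda$ and $B$, every stationary point is empty once $B$ is small enough.

### Long-range order in very deep networks

Theorem 1 is strongest for small weights at fixed depth. We now fix the weight bound and the width, and let the depth grow with either parity. Let $\mathcal C(\tau)$ be the autocorrelation of the amplitude increments at lag $\tau$ (Methods).

**Theorem 3.** *Fix the data and $B\le1/\sqrt2$. Put $n=\lfloor B^{-2}\rfloor$ and fix $N\ge n+1$. There is $c>0$ such that, for all sufficiently large $L$ and $0<\lambda\le c/L$, the global minimisers of (1) have the following properties.*

*(i) Each minimiser has node sets $I_l$ such that, for every $\eta>0$, all but at most $C_\eta$ of its weight matrices satisfy*

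$$\max_{i,j}\Big|\,|W_{l,ji}|/B-\mathbf 1[j\in I_l,\ i\in I_{l-1}]\,\Big|\le\eta,\qquad |I_{l-1}|\,|I_l|\in\{n,n+1\}. \tag{3}$$

*The constant $C_\eta$ does not depend on $L$, $\lambda$ or the minimiser.*

*(ii) If $1/B$ is not an integer, then along any sequence of such minimisers and for every fixed lag $\tau$,*

$$\liminf_{L\to\infty}\ (-1)^\tau\,\mathcal C(\tau)\ \ge\ \frac{24}{25}. \tag{4}$$

Apart from a bounded number of defects, the weight bound fixes the product of neighbouring widths, whatever the data. For example, $N=10$ and $B=0.4$ give $n=6$. Between defects, the widths then either run $2,3,2,3,\dots$ or alternate between $1$ and a value in $\{6,7\}$.

The correlation in (4) does not decay with the lag, which separates this order from the effect of differencing independent amplitudes. The excluded values of $B$ are those at which a uniform channel, of width $1/B$, transmits a signal with gain exactly one.

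### Emergence from the homogeneous state

The alternation can also be generated step by step. Start from a fully connected network whose weights all equal $B$. The *path weight* of a node is the sum, over the input–output paths through it, of the products of their weights, as in [5]. Repeatedly delete a hidden node with the smallest path weight per attached connection, breaking ties arbitrarily.

**Theorem 4.** *Let $L\ge4$ be even, $N\ge L^2$ and $N>2d$. Some even hidden layer eventually shrinks to $2d$ nodes. Up to and including the first such step, every odd layer keeps at least $N-L^2/8$ nodes, and the widths of the even hidden layers differ by at most $1+L^2/8$.*

The rule uses no data and initially ranks all interior layers equally. At fixed $L$ and $d$, it nevertheless drives the even amplitudes to order $N$ while the odd amplitudes remain $1+O(1/N)$.

### Implications for sparse subnetworks

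Ref. [1] asks how weight morphologies relate to lottery tickets [10]. Our estimates give a constraint on any subnetwork whose weights stay small.

**Corollary 5.** *Fix the data and $L\ge3$, and allow any width. As $B\to0$, the least number of non-zero weights in an interpolating network with weights bounded by $B$ is $\Theta(B^{-2})$ for even $L$ and $\Theta(B^{-2L/(L-1)})$ for odd $L$.*

## Discussion

A penalty on connections and a bound on their strength suffice to force period-two channels. The bound prevents a node fed by a narrow layer from carrying a large signal. The penalty allows only a few nodes to collect the small signals of a wide layer. These two restrictions act in turn through the network. Above the threshold, the alternation imposed by the input must match the one imposed by the output, and this is possible only at even depth.

The proof of Theorem 1 uses only that the loss gradient pushes each non-zero weight outwards with strength at least $\lambda$. It therefore also covers additional weight decay on the weights, and any entrywise penalty whose slope in $|w|$ is at least $\lambda$ on $(0,B]$.

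Our results have two main limitations. First, the experiments of [1] use neither a penalty nor a weight bound, and we do not claim to explain those measurements. Second, the empty network with the optimal output bias is always stationary, and we do not prove that gradient descent from a dense random state avoids it. Theorem 1 constrains where training can end, while Theorem 4 describes a pruning process. Which training schedules reach the alternating states remains open.

## Methods

### Stationary points

A feasible point is stationary if zero lies in the sum of the Clarke subdifferential of the squared error, the subdifferential of the penalty, and the normal cone of the constraint set. Every local minimum is stationary.

This is also the notion reached by training. For locally Lipschitz semialgebraic problems such as (1), every limit point of the proximal stochastic subgradient method is almost surely stationary [11, Section 6]. That result assumes bounded iterates, unbiased and locally bounded subgradient estimates, and step sizes that are square summable but not summable. Our proofs do not depend on it.

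### Correlation of amplitude increments

We set $\Delta_l=a_{l+1}-a_l$ for $1\le l\le L-2$, and

$$\mathcal C(\tau)=\frac{\sum_l\Delta_l\Delta_{l+\tau}}{\sum_l\Delta_l^2},$$

where each sum runs over the indices for which its terms are defined. The mean increment is $O(N/L)$, so subtracting it would not change (4).

---

# Supplementary Theory

Section 1 bounds the forward and backward signals and derives two consequences of stationarity. Section 2 proves Theorem 1, and Section 3 proves Theorem 2 and Corollary 5. Sections 4 and 5 treat very deep networks and pruning.

## 1 Path sums in networks with bounded weights

### 1.1 Propagation through two layers

Let $|W|$ denote the entrywise absolute value of $W$. Let $v_0$ be the vector of half-ranges of the input coordinates, so that $\|v_0\|_1=R$. Define

$$v_l=|W_l|\,v_{l-1},\qquad u_L=1,\qquad u_{l-1}=|W_l|^{\mathsf T}u_l .$$

Since $\rho$ is 1-Lipschitz, induction shows that the half-range of $h_{l,j}$ is at most $v_{l,j}$. Likewise the half-range of $f$, and hence its standard deviation, is at most $v_L$.

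**Lemma 1.** *Suppose that all weights are bounded by $B$ and that $\|W_l\|_1\le S$ for every $l$. With $\Gamma=BS$,*

$$\begin{aligned}\|v_l\|_1&\le R\,\Gamma^{l/2} &&(l\text{ even}), & \|v_l\|_\infty&\le BR\,\Gamma^{(l-1)/2} &&(l\text{ odd}),\\ \|u_l\|_1&\le\Gamma^{(L-l)/2} &&(L-l\text{ even}), & \|u_l\|_\infty&\le B\,\Gamma^{(L-l-1)/2} &&(L-l\text{ odd}).\end{aligned}$$

*Proof.* For $A=|W_l|$ or its transpose,

$$\|Az\|_\infty\le B\|z\|_1,\qquad \|Az\|_1\le S\|z\|_\infty.$$

Apply these inequalities alternately, starting from $v_0$ or from $u_L$. ∎

### 1.2 Gradients

For a given sample, call diagonal $0/1$ matrices $G_1,\dots,G_{L-1}$ a *consistent gate pattern* if their entries are $1$ at positive pre-activations and $0$ at negative ones. Such a pattern defines backpropagated vectors

$$\delta_L=1,\qquad \delta_l=G_lW_{l+1}^{\mathsf T}\delta_{l+1}.$$

Since $G_l(W_lh_{l-1}+b_l)=h_l$, downward induction on $l$ gives

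$$|\delta_{l,j}|\le u_{l,j},\qquad f=\delta_l^{\mathsf T}W_lh_{l-1}+\sum_{i=l}^L\delta_i^{\mathsf T}b_i. \tag{S1}$$

Near the given parameters, $f(x)$ is a continuous selection among the polynomials obtained by freezing a consistent pattern. Its Clarke subdifferential therefore lies in the convex hull of their gradients. By the chain and sum rules, every Clarke subgradient $g$ of the squared error has the form

$$g_{W_l}=-\langle e\,\delta_lh_{l-1}^{\mathsf T}\rangle,\qquad g_{b_l}=-\langle e\,\delta_l\rangle,\qquad e=y-f.$$

Here, for each sample, $(\delta_1,\dots,\delta_L)$ is a convex combination of the tuples given by consistent patterns. Both relations in (S1) are preserved by convex combinations.

At a stationary point, some such subgradient satisfies

$$\langle e\,\delta_l\rangle=0,\qquad \operatorname{sgn}(W_{l,ji})\,\langle e\,\delta_{l,j}h_{l-1,i}\rangle\ge\lambda\quad\text{whenever }W_{l,ji}\ne0. \tag{S2}$$

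The inequality includes saturated weights, because the normal cone at $\pm B$ has the sign of the weight.

### 1.3 Consequences of stationarity

**Lemma 2.** *At a stationary point, $\|W_l\|_1\le S:=\sigma^2/(4\lambda)$ for every $l$, and*

$$W_{l,ji}\neq0\quad\Longrightarrow\quad\lambda\le\sigma\,u_{l,j}\,v_{l-1,i}. \tag{S3}$$

*Proof.* Multiply the inequality in (S2) by $|W_{l,ji}|$ and sum over the layer. By (S1) and the vanishing of the bias gradients,

$$\lambda\|W_l\|_1\le\langle e\,\delta_l^{\mathsf T}W_lh_{l-1}\rangle=\langle ef\rangle .$$

The condition on the output bias gives $\langle e\rangle=0$. With $\epsilon=\langle e^2\rangle^{1/2}$, we obtain

$$0\le\lambda\|W_l\|_1\le\big\langle e\,(y-\langle y\rangle)\big\rangle-\epsilon^2\le\sigma\epsilon-\epsilon^2\le\sigma^2/4 .$$

This proves the first claim and shows that $\epsilon\le\sigma$.

Since $\langle e\,\delta_{l,j}\rangle=0$, we may subtract from $h_{l-1,i}$ in (S2) the midpoint of its range. The result has modulus at most $v_{l-1,i}$. Hence $\lambda\le\langle|e|\rangle\,u_{l,j}v_{l-1,i}\le\sigma u_{l,j}v_{l-1,i}$. ∎

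By (S3), a hidden node with a non-zero incoming weight has $u_{l,j}>0$, so it has a non-zero outgoing weight. Conversely, a hidden node with a non-zero outgoing weight has $v_{l,j}>0$, so it has a non-zero incoming weight. A stationary point is therefore either empty or has $W_l\ne0$ for every $l$. In the second case all amplitudes are defined.

## 2 Morphology of stationary points

We prove Theorem 1. Take $S=\sigma^2/(4\lambda)$ and $\Gamma=BS$, so that Lemma 1 applies. The definitions (2) give

$$Q=\frac{4R}{\sigma}\Gamma^{L/2},\qquad \chi^{-1}=\Big(\frac{4RB}{\sigma}\Big)^2\Gamma^{L-1},\qquad \chi Q^2=\frac SB. \tag{S4}$$

For a hidden node $j$, write $\mathrm{in}_j$ and $\mathrm{out}_j$ for the sums of the absolute values of its incoming and outgoing weights.

### 2.1 Even layers at even depth

Let $L$ be even, let the network be non-empty, and let $l$ be an even hidden layer. Both $l-1$ and $L-(l+1)$ are odd, so Lemma 1 gives

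$$\sigma\,\|u_{l+1}\|_\infty\|v_{l-1}\|_\infty\le\sigma RB^2\,\Gamma^{L/2-2}=\lambda Q/S. \tag{S5}$$

Let $j$ be a node of layer $l$ that touches a non-zero weight. It has both an incoming and an outgoing non-zero weight, and

$$u_{l,j}\le\mathrm{out}_j\|u_{l+1}\|_\infty,\qquad v_{l,j}\le\mathrm{in}_j\|v_{l-1}\|_\infty.$$

Applying (S3) and (S5) to an incoming weight gives $\lambda\le\mathrm{out}_j\,\lambda Q/S$. Applying them to an outgoing weight gives $\lambda\le\mathrm{in}_j\,\lambda Q/S$. Thus

$$\mathrm{in}_j\ge S/Q,\qquad \mathrm{out}_j\ge S/Q. \tag{S6}$$

Each matrix has total weight at most $S$, so both weight fractions of $j$ are at least $1/Q$. The fractions sum to one over the layer. Hence $k_l\le Q$ and

$$a_l\ge\frac NQ\sum_j\Omega_{\rm in}(j,l)=\frac NQ .$$

### 2.2 Odd layers at even depth

Let $l\ge3$ be odd. Every node of layer $l$ has $\mathrm{in}_j\le Bk_{l-1}$. Applying (S6) in layer $l-1$ gives $\|W_l\|_1\ge k_{l-1}S/Q$. By (S4),

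$$\Omega_{\rm in}(j,l)\le\frac{BQ}{S}=\frac1{\chi Q}.$$

Summing over the connected nodes gives $k_l\ge\chi Q$. Multiplying by $\Omega_{\rm out}(j,l)$ and summing gives $a_l\le N/(\chi Q)$.

For $l=1$ we use layer 2, which is hidden because $L\ge4$. Here $\mathrm{out}_j\le Bk_2$ and $\|W_2\|_1\ge k_2S/Q$. So $\Omega_{\rm out}(j,1)\le1/(\chi Q)$, and the same two conclusions follow. This proves part (i).

### 2.3 Odd depth

Let $L$ be odd and suppose that the network is not empty. Then $W_2\ne0$. Since $L-2$ is odd, (S3) and Lemma 1 give

$$\lambda\le\sigma\|u_2\|_\infty\|v_1\|_\infty\le\sigma RB^2\,\Gamma^{(L-3)/2}.$$

Substituting $\lambda=B\sigma^2/(4\Gamma)$ yields

$$1\le\frac{4RB}{\sigma}\,\Gamma^{(L-1)/2}=\chi^{-1/2}.$$

Hence $\lambda\le\lambda_*$, which proves part (ii). ∎

## 3 Networks on both sides of the threshold

### 3.1 Existence of minimisers

We may restrict the biases to a bounded set, proceeding from the input. Once the earlier biases are bounded, the entries of $W_lh_{l-1}$ are bounded on the data by a constant $T_l$ that does not depend on the parameters.

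A hidden bias below $-T_l$ can be raised to $-T_l$ without changing the activation. A hidden bias above $T_l$ can be lowered to $T_l$. This shifts the activation by a constant, which the next layer's biases absorb. Finally, the optimal output bias $\langle y-W_Lh_{L-1}\rangle$ is bounded.

None of these changes increases $F$. By compactness the minimum is attained, for all values of $N$, $L$, $B$ and $\lambda$.

### 3.2 Replication of nodes

Choose $w$ with $\|w\|_\infty\le1$ such that the values $t=w\cdot x$ are distinct on the data, and order them as $t_1<t_2<\cdots$. Piecewise linear interpolation gives

$$y=\alpha_0+\sum_{i\ge1}\alpha_i\,\rho(w\cdot x-t_i)\quad\text{on the data.} \tag{S7}$$

By repeating terms we may assume $|\alpha_i|\le1$ for $i\ge1$. Place these terms in layer 1. Sum them in a single node of layer 2, and pass the result along single nodes to the output, using biases to keep these nodes active. This is an interpolating *template* of depth $L$, with weights in $[-1,1]$ and a size that depends only on the data and $L$.

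Now replace each node of layer $l$ by $m_l$ copies, where $m_0=m_L=1$. Connect copies as their originals are connected, and multiply all weights by

$$\beta=\Big(\prod_l m_l\Big)^{-1/L}.$$

Multiply the biases of layer $l$ by $\beta^l\prod_{i<l}m_i$. By positive homogeneity, the pre-activations of layer $l$ are multiplied by the same factor. At the output this factor is one, so the new network still interpolates.

For even $L$, take $m_l=m=\lceil B^{-2}\rceil$ in odd layers and $m_l=1$ in even layers. Then $\beta=m^{-1/2}\le B$. The network has $O(B^{-2})$ non-zero weights, so its objective is $O(\lambda/B)$. This proves Theorem 2(i).

For either parity, take $m_l=m=\lceil B^{-L/(L-1)}\rceil$ in all hidden layers. Then $\beta=m^{-(L-1)/L}\le B$. The network has $O(B^{-2L/(L-1)})$ non-zero weights, so its objective is

$$O\big(\lambda B^{-(L+1)/(L-1)}\big)=O(\lambda/\lambda_*).$$

This proves Theorem 2(ii). Both constructions have width $O(B^{-2})$.

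### 3.3 A uniform stationary channel

For the samples $\pm(1,1)$ we have $\sigma=R=1$. For small $B$ there is an integer $k$ with

$$\phi:=k^{L-1}B^L\in[1/4,3/4],$$

and it satisfies $k\le B^{-L/(L-1)}\le N$.

Use $k$ nodes in every hidden layer, fully connected with weights $B$. Choose their biases so that all their pre-activations are positive, and choose the output bias so that $f=\phi x$. Give all other nodes zero weights and bias $-1$. The squared error is smooth near this point.

The residual $e=(1-\phi)x$ has mean zero and the vectors $\delta_l$ do not depend on the sample. The bias gradients therefore vanish. So do the gradients of all weights that touch an unused node.

In a matrix with $m\le k^2$ channel weights, each of them has negative gradient

$$\frac{(1-\phi)\phi}{Bm}\ge\frac{3}{16Bk^2}\ge\frac3{16}B^{(L+1)/(L-1)}\ge\frac3{16}\lambda_* .$$

The last step uses $4^{2/(L-1)}\le4$. These weights are at their upper bound, so the point is stationary whenever $\lambda\le3\lambda_*/16$. All its amplitudes equal $N/k$. This proves Theorem 2(iii). ∎

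### 3.4 The number of weights

The networks of Section 3.2 give the upper bounds in Corollary 5. Conversely, suppose that an interpolating network has $E$ non-zero weights. Lemma 1 with $S=BE$ gives

$$\sigma\le v_L\le\begin{cases}R\,(B^2E)^{L/2},&L\text{ even},\\ BR\,(B^2E)^{(L-1)/2},&L\text{ odd}.\end{cases}$$

Solving for $E$ gives the lower bounds. ∎

## 4 Morphology of very deep minimisers

We prove Theorem 3. As in the bottleneck arguments of [3, 4], we bound the total excess cost independently of the depth, so that only a few layers can be inefficient. The alternation comes from the form of the efficient layers.

In this section, constants may depend on the data, $B$ and $N$. Put $K=B^{-2}$, so that $n=\lfloor K\rfloor\ge2$, and let $s_l=\|W_l\|_1/B$. Let

$$\psi(s)=\log n+(s-n)\log(1+1/n)$$

be the increasing affine function that agrees with the logarithm at $n$ and $n+1$.

### 4.1 Efficient layers

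The next lemma extends to fractional entries the classical fact that the squared spectral radius of a bipartite graph is at most its number of edges.

**Lemma 3.** *Let $A$ be a matrix with entries in $[0,1]$, and let $\xi$ be a non-negative unit vector. Then*

$$\|A\xi\|_2^2\le\exp\psi(\|A\|_1).$$

*Equality holds exactly when $A=\mathbf 1_J\mathbf 1_I^{\mathsf T}$ and $\xi=\mathbf 1_I/\sqrt{|I|}$ for sets with $|I||J|\in\{n,n+1\}$.*

*Proof.* We may assume $A\neq0$. Write $s=\|A\|_1=j+t$, with $j$ an integer and $0\le t<1$. Then

$$\|A\xi\|_2^2\le\|A\|_F^2\le j+t^2.$$

The first inequality is Cauchy–Schwarz in each row. The second holds because a sum of squares of numbers in $[0,1]$ with a fixed total is largest when at most one of them is fractional.

By concavity of the logarithm, $\log i\le\psi(i)$ for all positive integers $i$, with equality only at $n$ and $n+1$. For $j\ge1$, the function $t\mapsto\log(j+t^2)$ is strictly convex on $[0,1]$. Hence

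$$\log(j+t^2)\le(1-t)\log j+t\log(j+1)\le\psi(s),$$

and equality throughout requires $s\in\{n,n+1\}$. For $j=0$, we use that $\psi(1)\ge0$ and that the slope of $\psi$ is less than 2. This gives $2\log s\le2(s-1)<\psi(s)$.

In the case of equality, $s\in\{n,n+1\}$ and $\|A\|_F^2=\|A\|_1$, so all entries are $0$ or $1$. Moreover, every row is proportional to $\xi$. This is the stated form. The converse is immediate. ∎

### 4.2 A comparison network

The function (S7) can be computed at width $3\le N$ and fixed depth. One node carries $t$, one computes the next term $\rho(t-t_i)$, and one carries the partial sum. Biases keep the two carrying nodes active.

Collect the result in a single active node at a layer $L_0$. By adding one identity layer if necessary, we arrange that $L-L_0$ is even. Scale the weights into $[-B,B]$ and scale the biases accordingly. The collecting node then carries $\theta y+\text{const}$, where $\theta\in(0,1]$ depends on $L$ only through its parity.

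Complete the network with $(L-L_0)/2$ blocks of widths $1\to k\to1$, with $k\in\{n,n+1\}$ and all weights equal to $B$. Each block multiplies the signal by $k/K$, and $n/K\le1<(n+1)/K$.

For large $L$, use the least number of blocks with $k=n+1$ for which the product $T$ of these factors satisfies $\theta T\ge1$. Then $\theta T\le1+1/n$. Dividing the first weight matrix by $\theta T$ and adjusting the biases gives a feasible interpolating network.

Its normalised matrix costs $s_l^\circ$ satisfy $\sum_{l>L_0}\psi(s_l^\circ)=(L-L_0)\log K+2\log T$. Since $L_0$ and $T$ are bounded,

$$\sum_{l=1}^L\psi(s_l^\circ)\le L\log K+C. \tag{S8}$$

### 4.3 The number of defects

A global minimiser satisfies $F\le\lambda B\sum_ls_l^\circ\le C\lambda L$. This has two consequences.

First, $\sum_l s_l\le\sum_l s_l^\circ$. Since $\psi$ is affine and increasing, (S8) also holds for the $s_l$.

Second, if $c$ is small enough and $\lambda\le c/L$, the root mean squared error is at most $\sigma/2$. The standard deviation of $f$ is then at least $\sigma/2$. Hence $v_L\ge\sigma/2$, and no $v_l$ vanishes.

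Define

$$\xi_l=\frac{v_l}{\|v_l\|_2},\qquad A_l=\frac{|W_l|}{B},\qquad D_l=\psi(s_l)-\log\|A_l\xi_{l-1}\|_2^2.$$

Lemma 3 gives $D_l\ge0$. Because $\|A_l\xi_{l-1}\|_2^2=K\|v_l\|_2^2/\|v_{l-1}\|_2^2$, the sum telescopes:

$$0\le\sum_lD_l=\sum_l\psi(s_l)-L\log K-2\log\frac{v_L}{\|v_0\|_2}.$$

Together with (S8) and $v_L\ge\sigma/2$, this yields

$$\sum_lD_l\le C,\qquad\Big|\sum_l\psi(s_l)-L\log K\Big|\le C. \tag{S9}$$

It suffices to treat $0<\eta<1/(2\sqrt N)$. The function $\|A\xi\|_2^2\exp(-\psi(\|A\|_1))$ is continuous on the compact set of pairs with $A\in[0,1]^{N\times N}$ and $\xi$ a non-negative unit vector. Lemma 3 identifies its maximisers.

There is therefore $\zeta(\eta)>0$ with the following property. If $2\le l\le L-1$ and $D_l<\zeta(\eta)$, then $(A_l,\xi_{l-1},\xi_l)$ is entrywise within $\eta$ of a triple

$$\Big(\mathbf 1_J\mathbf 1_I^{\mathsf T},\ \frac{\mathbf 1_I}{\sqrt{|I|}},\ \frac{\mathbf 1_J}{\sqrt{|J|}}\Big),\qquad |I||J|\in\{n,n+1\}.$$

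Call these matrices $W_l$ *regular*. Define

$$I_l=\{j:\xi_{l,j}>1/(2\sqrt N)\}.$$

For a regular matrix we necessarily have $I=I_{l-1}$ and $J=I_l$, so (3) holds. By (S9), at most $C_\eta=2+C/\zeta(\eta)$ matrices are not regular. This proves part (i).

### 4.4 Correlations

Write $\nu_l=|I_l|$. If $W_l$ and $W_{l+1}$ are regular, then $a_l=N/\nu_l+O(\eta)$. We compare the increments $\Delta_l$ with

$$\bar\Delta_l=N/\nu_{l+1}-N/\nu_l.$$

Within a run of consecutive regular matrices there are two cases.

1. The product $\nu_{l-1}\nu_l$ is constant along the run. Then $\nu_{l+1}=\nu_{l-1}$, so $\bar\Delta_{l}=-\bar\Delta_{l-1}$.

2. Both products occur. Then some $\nu_l$ divides both $n$ and $n+1$, and so equals 1. A width next to 1 is $n$ or $n+1$. A width next to $n$ or $n+1$ is 1, because $2n>n+1$. Throughout the run, $\bar\Delta_l$ therefore alternates in sign and has modulus $N(1-1/n)$ or $N(1-1/(n+1))$. The ratio of these moduli is $1-n^{-2}\ge3/4$.

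For $r\in[3/4,1]$ we have $2r/(1+r^2)\ge24/25$. In both cases, increments within the same run thus satisfy

$$(-1)^\tau\bar\Delta_l\bar\Delta_{l+\tau}\ge\frac{24}{25}\cdot\frac{\bar\Delta_l^2+\bar\Delta_{l+\tau}^2}{2}.$$

The matrices $W_l,\dots,W_{l+\tau+2}$ are all regular except for $O((\tau+1)C_\eta)$ values of $l$. Since $|\Delta_l|\le N$ always, summation gives

$$(-1)^\tau\sum_l\Delta_l\Delta_{l+\tau}\ge\frac{24}{25}\sum_l\Delta_l^2-O(\eta L)-O\big((\tau+1)C_\eta\big). \tag{S10}$$

It remains to bound $\sum_l\Delta_l^2$ from below. A regular matrix has $\psi(s_l)=\log(\nu_{l-1}\nu_l)+O(\eta)$, and all $s_l$ are bounded. By the second estimate in (S9), the fractions of matrices that are regular with product $n+1$ and with product $n$ are $p$ and $1-p$, up to errors $O(\eta)+O(C_\eta/L)$, where

$$p=\frac{\log(K/n)}{\log(1+1/n)}.$$

Assume that $1/B$ is not an integer. If $K=n$, then $p=0$ and $n$ is not a square. If $K>n$, then $0<p<1$, and at least one of $n$ and $n+1$ is not a square.

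In either case, for small $\eta$ and large $L$, a fixed positive fraction of the matrices are regular and join layers of unequal width. Each of them contributes an increment with $|\bar\Delta_l|\ge1/N$. Discarding the $O(C_\eta)$ of them that are adjacent to an irregular matrix, we obtain $\sum_l\Delta_l^2\ge c'L$ for some $c'>0$ and all large $L$.

Divide (S10) by this sum, let $L\to\infty$, and then let $\eta\to0$. This proves part (ii). ∎

## 5 Pruning of the homogeneous state

We prove Theorem 4. Put $k_0=d$ and $k_L=1$. The remaining nodes of neighbouring layers are always fully connected. Each node of layer $l$ therefore carries a fraction $1/k_l$ of the total path weight and has $k_{l-1}+k_{l+1}$ connections. The rule deletes a node from a hidden layer that maximises

$$E_l=k_l\,(k_{l-1}+k_{l+1}).$$

### 5.1 A maximum principle for odd layers

Suppose that a node is deleted from an odd layer $l$ with $3\le l\le L-3$. Just before the deletion, $E_l\ge E_{l-1}$ and $E_l\ge E_{l+1}$. These inequalities read

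$$k_lk_{l+1}\ge k_{l-2}k_{l-1},\qquad k_{l-1}k_l\ge k_{l+1}k_{l+2}.$$

Their product gives $k_l^2\ge k_{l-2}k_{l+2}$. Widths start at $N$ and only decrease, so at all times

$$(k_l+1)^2\ge k_{l-2}k_{l+2}\qquad(l\text{ odd},\ 3\le l\le L-3). \tag{S11}$$

We now show by induction on the steps that $k_1=k_{L-1}=N$, and that $k_l\ge N-L^2/8$ for every odd $l$. Assume that this holds before a step at which all even hidden widths exceed $2d$. Then

$$k_2k_3>dN=k_0k_1,\qquad k_{L-3}k_{L-2}>N=k_{L-1}k_L.$$

Hence $E_2>E_1$ and $E_{L-2}>E_{L-1}$, so layers $1$ and $L-1$ are not pruned. After the step, every odd width is at least $N-L^2/8-1>N/2$.

Let $m=L/2-1$, and let $z_i=\log(N/k_{2i+1})$ for $0\le i\le m$, evaluated after the step. Then $z_0=z_m=0$. For $0<i<m$, (S11) gives

$$2z_i-z_{i-1}-z_{i+1}\le2\log(1+1/k_{2i+1})\le4/N.$$

The sequence $z_i-\frac2N\,i(m-i)$ is therefore convex and vanishes at both ends, so it is non-positive. Consequently

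$$z_i\le\frac{m^2}{2N}\le\frac{L^2}{8N},\qquad k_{2i+1}\ge N(1-z_i)\ge N-\frac{L^2}{8}.$$

This completes the induction. Every step removes a node and the odd widths are bounded below, so some even hidden layer eventually reaches width $2d$.

### 5.2 Even layers

Let $l$ and $l'$ be even hidden layers. Just before a deletion from layer $l$,

$$2Nk_l\ge E_l\ge E_{l'}\ge2(N-L^2/8)\,k_{l'}.$$

Since $k_{l'}\le N$, this gives $k_l\ge k_{l'}-L^2/8$. After the deletion, $k_l\ge k_{l'}-L^2/8-1$. This inequality holds initially and is preserved by deletions from other layers, so it holds throughout. Exchanging $l$ and $l'$ completes the proof. ∎
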